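# The Average-Case Limit of the Reweighted Minimum Sum of Distances Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the estimator $\hat x=\arg\min_x\sum_i w_i|y_i-a_i^Tx|$ of a state in $\mathbb R^n$ from $m$ linear measurements. Each measurement is corrupted independently with probability $p<1/2$, an adversary chooses the corrupted values, and the weights are fixed beforehand. Let $\beta=2\sqrt{p(1-p)}$. We show that every matrix with rows in general position has weights for which the probability of breakdown is at most $30\,n\,\beta^{m/n}$. We then construct a matrix in general position on which no weights do much better. For fixed $p$ and a fixed target probability, the number of measurements needed to serve all such matrices is therefore $(1+o(1))\,n\ln n/\ln(1/\beta)$. For matrices made of $k$ full-rank blocks the bound is $30\,n\,\beta^k$. When $k$ is even, no estimator of any kind improves the worst case over this class by more than a factor $O(\sqrt k)$. The main tool is an extension of the matrix Chernoff bound from $\ell^2$ to $\ell^q$, $0<q<2$, with no loss in the exponent.**

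## I. INTRODUCTION

Suppose that a state $x_0\in\mathbb R^n$ is observed through $m\ge n$ measurements

$$y=Ax_0+z+e, \tag{1}$$

where $z$ is small noise and $e$ has arbitrary entries on an unknown set $S$ of indices. Sharon, Wright and Ma [1] studied the Minimum Sum of Distances (MSoD) estimator $\arg\min_x\|y-Ax\|_1$ for an arbitrary deterministic matrix $A$. They showed how to compute its breakdown point, and bounded its error when $|S|$ is below that point.

Two questions are left at the end of [1]. One asks for an average-case analysis, since the sets $S$ that determine the breakdown point may be rare. The other asks whether it helps to scale the rows $a_i^T$ of $A$, that is, to use

$$\hat x\in\arg\min_x\sum_{i=1}^m w_i\,|y_i-a_i^Tx|. \tag{2}$$

In this paper we determine how much these two changes together can guarantee. Each index belongs to $S$ independently with probability $p<1/2$, and the values of $e$ are chosen after $S$ is known. Put $\beta\doteq2\sqrt{p(1-p)}$.

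A simple example indicates what to hope for. If each coordinate of $x_0$ is measured $k$ times, the MSoD estimate consists of $n$ medians. Each fails with probability roughly $\beta^k$, so the estimate fails with probability roughly $n\beta^k$. We prove that, after reweighting, *this example is essentially the worst one*. Any matrix made of $k$ blocks of rank $n$, and any matrix in general position with $m/n=k$, has weights with failure probability at most $30n\beta^k$. Nothing is assumed about conditioning.

One might expect matrices in general position to do much better, because without noise an exhaustive search corrects any $\lfloor(m-n)/2\rfloor$ of their measurements. We show that this is false for (2), by exhibiting one Vandermonde matrix that defeats every choice of weights.

There is a large literature on related questions. For random matrices, $\ell^1$ minimization corrects a constant fraction of errors [2], and the sharp fraction is known for tall Gaussian matrices [3]. Leverage and weighting have been studied for the worst-case breakdown point in [4], [5]. For arbitrary matrices and random sets of rows, the relevant tools are the sampling theorems of Talagrand [6], Cohen and Peng [7], and Dai and Kosov [8]. They require an oversampling factor $C\varepsilon^{-2}\log n$ or more for accuracy $\varepsilon$, with an unspecified constant $C$. Estimates of this type lead to the order $m=O(n\log n)$ for fixed $p$. They do not locate the threshold, and they give nothing when $m/n$ is bounded and $n$ is large. The logarithm can be removed if one may choose the rows [9], but here chance chooses them. Sharp exponents are known for quadratic forms [10] and for erasures [11]. We obtain the sharp exponent for the $\ell^1$ cost.

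The closest work in method is [8], where $\ell^q$ sampling is lifted to spaces of polynomials and the Lieb–Tropp inequality is applied there. We follow the same plan. To lose nothing in the exponent, we add to the lifted operators a correction that averages to zero, and we bound the resulting trace by the quantum Brascamp–Lieb inequality of Berta, Sutter and Walter [12]. Our weights are a variant of the radial isotropic position of Barthe [14] and Forster [15], which Hardt and Moitra [16] connected with robust estimation.

## II. PRELIMINARIES

Throughout, $A\in\mathbb R^{m\times n}$ has rank $n$, and zero rows have been discarded. We write $[m]\doteq\{1,\dots,m\}$, and $A_J$ for the submatrix with rows in $J$. The matrix is in *general position* if any $n$ rows are independent. Weights are nonnegative and do not depend on $y$, and $W\doteq\operatorname{diag}(w)$. For $0<p<\theta<1$ let

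$$D(\theta\|p)\doteq\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}{1-p},$$

so that $e^{-D(1/2\|p)}=\beta$. We always take $0<p<1/2$.

*Definition 2.1:* A set $S\subseteq[m]$ is *fatal* for $(A,w)$ if for some $v\ne0$

$$\sum_{i\in S}w_i|a_i^Tv|\ \ge\ \sum_{i\notin S}w_i|a_i^Tv|. \tag{3}$$

We denote by $P_w(A,p)$ the probability that the random set $S$ is fatal, and set $P^*(A,p)\doteq\min_wP_w(A,p)$.

The minimum exists because $P_w$ takes finitely many values. Supersets of fatal sets are fatal. The smallest size of a fatal set is the breakdown point of [1] for the matrix $WA$. For positive weights we also define

$$\eta(S)\doteq\max_{v\ne0}\frac{\sum_{i\in S}w_i|a_i^Tv|}{\sum_{i\in[m]}w_i|a_i^Tv|},$$

so that $S$ is fatal exactly when $\eta(S)\ge1/2$. The following lemma is standard.

*Lemma 2.1:* If $S$ is fatal, then even with $z=0$, errors supported in $S$ can put a minimizer in (2) arbitrarily far from $x_0$. If $w>0$ and $\eta(S)<1/2$, then for all $x_0$, $z$ and all $e$ supported in $S$, every minimizer satisfies

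$$\|WA(\hat x-x_0)\|_1\le\frac{2}{1-2\eta(S)}\|Wz\|_1. \tag{4}$$

*Proof:* Let $v$ satisfy (3), and let $e$ agree with $Av$ on $S$. The cost at $x_0+v$ is at most the cost at $x_0$, so some minimizer differs from $x_0$. Scaling $e$ scales this difference.

For the second claim put $h=WA(\hat x-x_0)$. Applying the triangle inequality separately on $S$ and $S^c$ in $\|W(z+e)-h\|_1\le\|W(z+e)\|_1$ gives $\|h_{S^c}\|_1-\|h_S\|_1\le2\|Wz\|_1$. The left side is at least $(1-2\eta(S))\|h\|_1$. ∎

*Definition 2.2:* The *redundancy* of $A$ is

$$\kappa(A)\doteq\min_{J:\ \operatorname{rank}A_J<n}\ \frac{m-|J|}{n-\operatorname{rank}A_J}.$$

In matroid theory this is called the strength. A matrix in general position has $\kappa(A)=m/n$. If $A$ contains $k$ disjoint blocks of rank $n$, then $\kappa(A)\ge k$, because each block has at least $n-\operatorname{rank}A_J$ rows outside $J$.

*Definition 2.3:* Positive weights $w$ are *$k$-balanced* if there are an invertible matrix $T$ and numbers $0<c_i\le1/k$ such that the vectors $u_i\doteq w_iTa_i$ satisfy

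$$\|u_i\|_2=1,\qquad\sum_{i=1}^mc_i\,u_iu_i^T=I. \tag{5}$$

Taking traces in (5) gives $\sum_ic_i=n$. In Section IV we show that $k$-balanced weights exist for every real $0<k<\kappa(A)$.

## III. PROOF OF AVERAGE-CASE ROBUSTNESS

The following is our upper bound.

*Theorem 3.1:* If $w$ is $k$-balanced, then for all $p<\theta<1$,

$$\Pr\{\eta(S)\ge\theta\}\le30\,n\,e^{-kD(\theta\|p)}. \tag{6}$$

In particular, $P_w(A,p)\le30\,n\,\beta^k$.

We make two observations before the proof. First, the same weights serve all $p$ and $\theta$. Taking $p<\theta<1/2$ gives stability as well as robustness: outside an event whose probability is bounded by (6), the noise gain in (4) is at most $2/(1-2\theta)$.

Second, $e^{-kD(\theta\|p)}$ is the scalar Chernoff bound for a single direction $v$. By [1, Lemma 4.1], fatality can be decided by examining $\binom m{n-1}$ directions. The theorem says that all of them together cost no more than a union bound over $30n$ directions.

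Theorem 3.1 is a consequence of a more general inequality.

*Theorem 3.2:* Let $0<q<2$, and let $u_i$ and $c_i>0$ satisfy (5). Let $\xi_1,\dots,\xi_m$ be independent bounded random variables with $\mathbb Ee^{\xi_i}\le e^{-c_iL}$ for all $i$. Then

$$\Pr\Big\{\exists v\ne0:\ \sum_i\xi_i|u_i^Tv|^q\ge0\Big\}\le C_q\,n\,e^{-L}, \tag{7}$$

where one may take $C_1=30$, and $C_q=3e^{4/q}$ in general.

The proof has three steps. We first express $|u^Tv|^q$ as a mixture of Poisson probabilities. We next recognize these probabilities as quadratic forms on a larger space, which turns the event in (7) into a statement about eigenvalues. Finally, we bound a trace on that space by the $n$-th power of a scalar sum.

Fix $\alpha\doteq q/2\in(0,1)$ and define

$$\pi_j\doteq\frac{\alpha\,\Gamma(j-\alpha)}{\Gamma(1-\alpha)\,j!},\qquad j\ge1.$$

These are the Taylor coefficients of $1-(1-s)^\alpha$. They are positive and sum to one. By the definition of the Gamma function, for $b\ge0$ and $j\ge1$,

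$$\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty e^{-tb}\frac{(tb)^j}{j!}\,\frac{dt}{t^{1+\alpha}}=\pi_j\,b^\alpha. \tag{8}$$

*Proposition 3.3:* The number $\gamma\doteq\sum_{j\ge1}\pi_j\ln\big(j(j+1)\big)$ is finite, and $e^\gamma\le C_q\ln2$.

*Proof:* The tails $\bar\pi_j\doteq\sum_{l>j}\pi_l$, $j\ge0$, have generating function $(1-s)^{\alpha-1}$. Differentiating $1-(1-s)^\alpha$ shows that $j\pi_j=\alpha\bar\pi_{j-1}$. Summation by parts gives

$$\gamma=\ln2+\sum_{j\ge1}\bar\pi_j\ln\Big(1+\frac2j\Big)\le\ln2+2\sum_{j\ge1}\frac{\bar\pi_{j-1}}j=\ln2+\frac4q.$$

Since $2<3\ln2$, this proves the general claim. For $q=1$ we have $\bar\pi_1=1/2$ and

$$\sum_{j\ge1}\frac{\bar\pi_j}j=\int_0^1\big((1-s)^{-1/2}-1\big)\frac{ds}s=\ln4.$$

Keeping the term $j=1$ exact, we get $\gamma\le\ln2+\frac12\ln3+2(\ln4-\frac12)$. Thus $e^\gamma\le32\sqrt3/e<30\ln2$. ∎

We now describe the larger space. Let $h_0,h_1,\dots$ be the Hermite functions, which form an orthonormal basis of $L^2(\mathbb R)$. Let $\mathcal H_d\subset L^2(\mathbb R^n)$ be spanned by the products $h_{j_1}\otimes\cdots\otimes h_{j_n}$ with $j_1+\dots+j_n=d$. This is a finite-dimensional eigenspace of $-\Delta+\|x\|_2^2$, so it is the same in every orthonormal coordinate system. Moreover, $L^2(\mathbb R^n)=\bigoplus_{d\ge0}\mathcal H_d$ and $\dim\mathcal H_0=1$.

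For each $i$, choose orthonormal coordinates whose first axis is $u_i$. Let $N_i$ be the operator that multiplies $h_{j_1}\otimes\cdots\otimes h_{j_n}$ by $j_1$ in these coordinates. It preserves every $\mathcal H_d$, and acts only on the first factor of

$$L^2(\mathbb R^n)=L^2(\mathbb Ru_i)\otimes L^2(u_i^\perp). \tag{9}$$

*Lemma 3.4:* Let $f_1,\dots,f_m$ be real functions on $\{0,1,2,\dots\}$ with $f_i(0)=0$ and $f_i(j)=O(\ln(j+1))$. Let $X_d$ be the restriction of $\sum_if_i(N_i)$ to $\mathcal H_d$. If $X_d$ is negative definite for every $d\ge1$, then

$$\sum_i\Big(\sum_{j\ge1}\pi_jf_i(j)\Big)|u_i^Tv|^q<0\qquad\text{for all }v\ne0.$$

*Proof:* Fix $v\ne0$ and $t>0$, and put $b_i=(u_i^Tv)^2$. Consider the unit vector

$$\psi(x)=\pi^{-n/4}\exp\big(-\tfrac12\|x-\sqrt{2t}\,v\|_2^2\big)$$

of $L^2(\mathbb R^n)$, with components $\psi_d\in\mathcal H_d$. It is a product with respect to (9). By the generating function of the Hermite polynomials, its first factor is

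$$e^{-tb_i/2}\sum_{j\ge0}\frac{(\sqrt t\,u_i^Tv)^j}{\sqrt{j!}}\,h_j.$$

Hence the projection of $\psi$ onto the eigenspace $N_i=j$ has squared norm $e^{-tb_i}(tb_i)^j/j!$. This projection commutes with the projections onto the $\mathcal H_d$, and $X_0=0$. Therefore

$$\sum_i\sum_{j\ge1}f_i(j)\,e^{-tb_i}\frac{(tb_i)^j}{j!}=\sum_{d\ge1}\langle\psi_d,X_d\psi_d\rangle,$$

where both series converge absolutely. The right side is negative, because $\psi\notin\mathcal H_0$. Now integrate over $t$ as in (8). Sum and integral may be exchanged, since $\sum_j\pi_j|f_i(j)|<\infty$ by Proposition 3.3. ∎

We use two published results. The first is a consequence of Lieb's concavity theorem [10, Lemma 3.4]: independent bounded random self-adjoint matrices $Y_i$ satisfy

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\ln\mathbb Ee^{Y_i}\Big). \tag{10}$$

The second is the quantum Brascamp–Lieb inequality of [12], which is also a special case of [13, Theorem 1]. Write $\operatorname{Ent}(\rho)\doteq-\operatorname{tr}\rho\ln\rho$.

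*Theorem 3.5 ([12]):* Assume (5). Let $\rho$ be a positive semidefinite operator of trace one on $L^2(\mathbb R^n)$, with finite second moments of position and momentum. Let $\rho_i$ be its partial trace over the second factor of (9). Then $\operatorname{Ent}(\rho)\le\sum_ic_i\operatorname{Ent}(\rho_i)$.

We need this only for $\rho$ supported on finitely many $\mathcal H_d$, in which case the moment condition holds automatically. The next statement is its dual form.

*Corollary 3.6:* Assume (5), and let $g$ be a real function with $Z\doteq\sum_{j\ge0}e^{g(j)}<\infty$. Then

$$\sum_{d\ge0}\operatorname{tr}_{\mathcal H_d}\exp\Big(\sum_ic_i\,g(N_i)\Big)\le Z^n.$$

*Proof:* Let $G$ be the restriction of $\sum_ic_ig(N_i)$ to $\mathcal H_0\oplus\dots\oplus\mathcal H_{d_0}$. Let $\rho=e^G/\operatorname{tr}e^G$, extended by zero, and put $r_{ij}=\langle h_j,\rho_ih_j\rangle$. The entropy of $\rho_i$ is at most that of its diagonal $(r_{ij})_j$. By Theorem 3.5 and Jensen's inequality,

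$$\ln\operatorname{tr}e^G=\operatorname{Ent}(\rho)+\operatorname{tr}\rho G\le\sum_ic_i\sum_jr_{ij}\ln\frac{e^{g(j)}}{r_{ij}}\le\sum_ic_i\ln Z=n\ln Z.$$

Now let $d_0\to\infty$. ∎

*Proof of Theorem 3.2:* Set $f_i(0)=g(0)=0$, and for $j\ge1$ set

$$f_i(j)=\xi_i+c_i\big(\gamma-\ln(j(j+1))\big),\qquad g(j)=\gamma-L-\ln(j(j+1)).$$

The term added to $\xi_i$ makes the traces below finite. By the definition of $\gamma$ it averages to zero, so $\sum_j\pi_jf_i(j)=\xi_i$.

Let $P$ be the probability in (7). On that event, Lemma 3.4 shows that some $X_d$ with $d\ge1$ has a nonnegative eigenvalue, and hence $\operatorname{tr}e^{X_d}\ge1$. Since $\operatorname{tr}e^{X_0}=1$ always,

$$1+P\le\sum_{d\ge0}\mathbb E\operatorname{tr}e^{X_d}.$$

The hypothesis gives $\ln\mathbb Ee^{f_i(j)}\le c_ig(j)$ for every $j$. The operator $N_i$ is not random, so $\ln\mathbb Ee^{f_i(N_i)}\preceq c_ig(N_i)$ on each $\mathcal H_d$. Apply (10), the monotonicity of $\operatorname{tr}\exp$, and Corollary 3.6. Since $\sum_{j\ge1}1/(j(j+1))=1$, we obtain

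$$1+P\le\big(1+e^{\gamma-L}\big)^n.$$

As $0\le P\le1$, it follows that $P\ln2\le\ln(1+P)\le ne^{\gamma-L}$. Proposition 3.3 completes the proof. ∎

*Proof of Theorem 3.1:* Take $\xi_i=\lambda(\mathbf 1_{i\in S}-\theta)$, where $\lambda=\ln\frac{\theta(1-p)}{p(1-\theta)}>0$. Then

$$\mathbb Ee^{\xi_i}=e^{-D(\theta\|p)}\le e^{-c_ikD(\theta\|p)}.$$

Since $w_ia_i^Tv=u_i^T(T^{-T}v)$, the event $\eta(S)\ge\theta$ is the event in (7) with $q=1$. Take $L=kD(\theta\|p)$. ∎

## IV. COMPUTING THE WEIGHTS

Balanced weights are obtained from a convex program of the kind used in [14], [16]. It depends only on $A$ and $k$, so it can be solved before any measurement arrives.

**Algorithm 1** Computing $k$-balanced weights

Input: $A\in\mathbb R^{m\times n}$ and $0<k<\kappa(A)$.

- Define $M(s)\doteq\sum_ie^{-s_i}a_ia_i^T$.
- Find $s\in[0,\infty)^m$ minimizing $\Phi(s)\doteq\ln\det M(s)+\frac1k\sum_is_i$.
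- Set $w_i\leftarrow\big(a_i^TM(s)^{-1}a_i\big)^{-1/2}$.

Output: $w$.

*Lemma 4.1:* The function $\Phi$ is convex and attains its minimum on $[0,\infty)^m$. The output of Algorithm 1 is $k$-balanced.

*Proof:* By the Cauchy–Binet formula,

$$\det M(s)=\sum_{|B|=n}(\det A_B)^2\exp\Big(-\sum_{i\in B}s_i\Big), \tag{11}$$

so $\Phi$ is convex. Given $s$, choose a basis $B$ of rows greedily in order of increasing $s_i$. Put $J_t=\{i:s_i\le t\}$. Then $|B\cap J_t|=\operatorname{rank}A_{J_t}$ for every $t$, and hence

$$\sum_{i\in B}s_i=\int_0^\infty(n-\operatorname{rank}A_{J_t})\,dt\le\int_0^\infty\frac{m-|J_t|}{\kappa(A)}\,dt=\frac1{\kappa(A)}\sum_is_i.$$

Keeping only this $B$ in (11) gives $\Phi(s)\ge(1/k-1/\kappa(A))\sum_is_i-C$, where $C$ depends only on $A$. Thus the minimum is attained.

At a minimizer, set $c_i=e^{-s_i}a_i^TM(s)^{-1}a_i$ and $T=M(s)^{-1/2}$. Substitution verifies (5). Since each $s_i$ may be increased, $0\le\partial\Phi/\partial s_i=1/k-c_i$. ∎

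*Corollary 4.2:* Every $A$ of rank $n$ satisfies $P^*(A,p)\le30\,n\,\beta^{\kappa(A)}$.

*Proof:* Combine Theorem 3.1 with Lemma 4.1, and let $k\uparrow\kappa(A)$. ∎

*Remark 4.1:* Identity (5) holds at every $s$. An inexact solution therefore gives $k'$-balanced weights with $k'=1/\max_ic_i$, and its guarantee can be read off directly.

*Remark 4.2:* Balanced weights also control the worst case. For a unit vector $v$ we have $|u_i^Tv|\le1$ and $\sum_i|u_i^Tv|\ge k\sum_ic_i(u_i^Tv)^2=k$. So $\eta(S)\le|S|/k$, and the breakdown point is at least $k/2$.

## V. LOWER BOUNDS AND COMPARISON TO OTHER METHODS

In this section we show how little room Corollary 4.2 leaves. For an integer $s\ge1$ define

$$b_s\doteq\frac12\sum_{j=0}^s\binom sj\min\big\{p^j(1-p)^{s-j},\ p^{s-j}(1-p)^j\big\}.$$

If a family of subsets of an $s$-element set $G$ contains a member of every complementary pair, then $S\cap G$ belongs to it with probability at least $b_s$. Keep only the middle term or terms of the sum, and use $\binom{2r}r\ge4^r/(2\sqrt r)$. This gives

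$$b_s\ge\frac{\beta^s}{\sqrt{8s}}\quad(s\text{ even}),\qquad b_s\ge\underline b(s)\doteq\frac{\beta^{s+1}}{\sqrt{8(s+1)}}\quad(\text{all }s). \tag{12}$$

The function $\underline b$ is convex and decreasing on $[0,\infty)$.

### A. Arbitrary Estimators

Our first lower bound is the familiar ambiguity argument for repetition codes.

*Proposition 5.1:* Let $A$ consist of $k$ stacked copies of the $n\times n$ identity, and let $\hat x:\mathbb R^m\to\mathbb R^n$ be any map. With probability at least $1-(1-b_k)^n$, the error $\|\hat x(Ax_0+e)-x_0\|_2$ is unbounded over $x_0$ and over $e$ supported in $S$.

*Proof:* Call $S$ tolerated if this error is bounded. Let $G_j$ be the set of rows that measure coordinate $j$. Suppose that $S\cap G_j$ and $S'\cap G_j$ are complementary in $G_j$. Consider the vector equal to $t$ on $S\cap G_j$ and to zero elsewhere. It arises from the state $0$ with errors in $S$, and from $t$ times the $j$-th unit vector with errors in $S'$. So $S$ and $S'$ are not both tolerated.

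Hence, with probability at least $b_k$, the random set agrees on $G_j$ with no tolerated set. These $n$ events are independent. ∎

Let $k$ be even, and consider the class of matrices made of $k$ blocks of rank $n$. Reweighted MSoD fails on each of them with probability at most $\min\{1,30n\beta^k\}$. On one of them, every estimator fails with probability at least $1-\exp(-n\beta^k/\sqrt{8k})$. The ratio of these bounds is at most $135\sqrt k$, for all $n$ and $p$.

In particular, fix an even $k$ and let $n\to\infty$. Reweighted MSoD succeeds on the whole class with probability tending to one if $pn^{2/k}\to0$, and no estimator does so if $pn^{2/k}\to\infty$. With $m=kn$, the guaranteed number of randomly placed errors thus has order $n^{1-2/k}$, while the guaranteed breakdown point is only $k/2$.

### B. Arbitrary Weights in General Position

A small perturbation of the last example is in general position. It does not give a lower bound for all weights, however, because large weights can magnify the perturbation. We use a different matrix. Let

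$$V\doteq\big(t_i^{\,l}\big)_{i\in[m],\ 0\le l<n},\qquad t_1>0,\quad t_{i+1}\ge m^2t_i. \tag{13}$$

It is in general position, and the vectors $Vv$ are the values at the nodes $t_i$ of the polynomials of degree less than $n$.

*Theorem 5.2:* Let $k\doteq m/n\ge2$. For every choice of weights,

$$P_w(V,p)\ge1-\exp\Big(-\frac{p\,n\,\beta^{k+2}}{12k}\Big). \tag{14}$$

The idea is that, whatever the weights, either many single rows are fatal or many polynomials concentrate on nearly disjoint sets of average size about $k$.

*Proof:* Let $R$ be the set of indices $i$ for which $\{i\}$ is fatal, and let $r=|R|$. If $r\ge n/k$, then $P_w\ge1-e^{-pn/k}$ and we are done. So assume $r<n/k$, and put $n'=n-r$. Then

$$n'\ge n/2,\qquad m-r\le(k+1)n'. \tag{15}$$

For $0\le l<n'$, the polynomial $Q_l(t)=t^l\prod_{j\in R}(t-t_j)$ is nonzero and has degree less than $n$. The numbers $w_i|Q_l(t_i)|$, $i\in[m]$, are not all zero, since otherwise every set would be fatal and $r=m$. Divide them by their maximum, and call the results $\varphi_l(i)$. Choose $i_l$ with $\varphi_l(i_l)=1$, and define

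$$G_l\doteq\{i:\varphi_l(i)>1/m\}\subseteq[m]\setminus R.$$

The sum of $\varphi_l$ outside $G_l$ is less than one. It follows that $|G_l|\ge2$, for otherwise $\{i_l\}$ would be fatal although $i_l\notin R$.

If $l<l'$ and $i>i'$, then

$$\varphi_l(i)\,\varphi_{l'}(i')=\Big(\frac{t_{i'}}{t_i}\Big)^{l'-l}\varphi_l(i')\,\varphi_{l'}(i)\le\frac1{m^2}.$$

So we cannot have both $i\in G_l$ and $i'\in G_{l'}$. In other words, $\max G_l\le\min G_{l'}$ whenever $l<l'$. This has two consequences. Since each $G_l$ has at least two elements, the sets $G_l$ with $l$ of a given parity are pairwise disjoint. Also, all the sets $G_l\setminus\{\max G_l\}$ are pairwise disjoint, so the numbers $s_l\doteq|G_l|-1$ sum to at most $m-r$.

Let $E_l$ be the event that $S$ contains $i_l$ and carries at least half of the sum of $\varphi_l$ over $G_l\setminus\{i_l\}$. On $E_l$, condition (3) holds for the coefficient vector of $Q_l$, because $\varphi_l(i_l)=1$ outweighs everything outside $G_l$. Moreover, $\Pr(E_l)\ge p\,b_{s_l}$. By (12), (15) and Jensen's inequality,

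$$\sum_l\Pr(E_l)\ge p\,n'\,\underline b(k+1)\ge\frac{p\,n\,\beta^{k+2}}{2\sqrt{8(k+2)}}.$$

One parity class contributes at least half of this sum, and its events are independent. Since $4\sqrt{8(k+2)}\le12k$ for $k\ge2$, we obtain (14). ∎

*Corollary 5.3:* Fix $p\in(0,1/2)$ and $\delta\in(0,1)$. Let $m^*(n)$ be the least integer $m^*\ge n$ such that every matrix in general position with $n$ columns and at least $m^*$ rows has $P^*(A,p)\le\delta$. Then, as $n\to\infty$,

$$m^*(n)=\frac{n\,\big(\ln n+O(\ln\ln n)\big)}{\ln(1/\beta)}.$$

*Proof:* By Corollary 4.2, $m\ge n\ln(30n/\delta)/\ln(1/\beta)$ suffices. For $m=\lfloor n(\ln n-2\ln\ln n)/\ln(1/\beta)\rfloor$ we have $n\beta^k\ge(\ln n)^2$ and $k=O(\ln n)$. The right side of (14) then tends to one. ∎

*Remark 5.1:* The same matrix shows that the weights are needed. Take $w\equiv1$, $n\ge2$ and $i\ge m-n+2$, and consider the polynomial $t\prod_{j>i}(1-t/t_j)$. It vanishes at the nodes after $t_i$. It is at least $(1-1/m)t_i$ at $t_i$, and lies in $[0,t_i/m^2]$ at each earlier node. So each of the last $n-1$ rows is fatal by itself. The unweighted estimator therefore fails with probability at least $1-(1-p)^{n-1}$, however large $m$ is.

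### C. Row Sampling

To compare Theorem 3.2 directly with [6]–[8], we state what it gives in their setting. The $\ell^q$ Lewis weights $\tau_i$ of $A$ (see [7]) satisfy $|a_i^Tv|^q=\tau_i|u_i^TTv|^q$, where $T$ is invertible and (5) holds with $c_i=\tau_i$.

*Corollary 5.4:* Let $0<q<2$ and $K>0$. Keep row $i$ independently with probability $p_i=\min\{1,K\tau_i\}$, and let $\Sigma(v)$ be the sum of $|a_i^Tv|^q/p_i$ over the kept rows. For $\sigma>1$,

$$\Pr\big\{\exists v\ne0:\ \Sigma(v)\ge\sigma\|Av\|_q^q\big\}\le C_q\,n\,\big(e^{\sigma-1}/\sigma^\sigma\big)^K.$$

For $0<\sigma<1$ the same bound holds for the event with $\Sigma(v)\le\sigma\|Av\|_q^q$.

*Proof:* Let $\chi_i$ indicate that row $i$ is kept. Put $\lambda=\ln\sigma$ and $\xi_i=\lambda K\tau_i(\chi_i/p_i-\sigma)$. Then $\ln\mathbb Ee^{\xi_i}\le K\tau_i(e^\lambda-1-\lambda\sigma)$. This follows from $\ln(1+x)\le x$ if $p_i<1$, and from $\lambda\le e^\lambda-1$ if $p_i=1$. Apply Theorem 3.2. ∎

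Apart from the factor $C_q$, these are exactly the matrix Chernoff bounds of [10] for $q=2$.

## VI. APPLICATION - LENGTH OF THE ESTIMATION WINDOW

In [1] the MSoD estimator is applied to a window of recent outputs of a dynamical system. Our results say how long such a window must be. Consider

$$x_{t+1}=Fx_t,\qquad y_t=Cx_t+z_t+e_t,\qquad t=0,\dots,N-1,$$

where each scalar output is corrupted independently with probability $p$. The matrix $A$ stacks $C,CF,\dots,CF^{N-1}$. Assume that $F$ is invertible and that the first $\nu$ of these matrices together have rank $n$. Then any $\nu$ consecutive ones have rank $n$, so $\kappa(A)\ge\lfloor N/\nu\rfloor$. By Corollary 4.2, a window of length

$$N=\nu\left\lceil\frac{\ln(30n/\delta)}{\ln(1/\beta)}\right\rceil \tag{16}$$

admits weights with breakdown probability at most $\delta$. This length does not depend on the eigenvalues of $F$ or on the conditioning of $A$. Those affect only the weights and the norms in (4).

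For fixed $p$ and $\delta$ and large $n$, the leading term of (16) cannot be reduced. Let $\nu$ divide $n$, let $F$ cyclically permute $\nu$ equal groups of coordinates, and let $C$ read one group. A window of length $k\nu$ then gives the matrix of Proposition 5.1, which limits every estimator. For example, take $n=1000$, $p=0.1$ and $\delta=10^{-6}$. A window of length $48\nu$ suffices for every system satisfying our assumptions, while on the cyclic system no estimator meets the target with length $34\nu$.

The matrix (13) also arises in this way. Up to the order of its rows, it is the matrix $A$ for $C=(1,\dots,1)$ and $F=\operatorname{diag}(1,\mu,\dots,\mu^{n-1})$ with $0<\mu\le N^{-2}$.

## VII. CONCLUSION

We have shown that, under independent corruption, fixed weights make the MSoD estimator on any matrix of redundancy $k$ nearly as reliable as $n$ medians of $k$ measurements each. We have also shown that the resulting threshold on the number of measurements is asymptotically exact, even for matrices in general position. These are statements about the worst matrix in a class. Particular matrices, such as Gaussian ones, do much better, and Algorithm 1 need not find their best weights. It remains open whether the gap of order $\sqrt k$ can be closed, and what the threshold is when corruption is correlated in time, as it is in the simulation of [1].

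## REFERENCES

[1] Y. Sharon, J. Wright, and Y. Ma, "Minimum sum of distances estimator: Robustness and stability," in *Proc. American Control Conference*, 2009.

[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[3] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. STOC*, 2007.

[4] S. P. Ellis and S. Morgenthaler, "Leverage and breakdown in $L_1$ regression," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

[5] A. Giloni, J. S. Simonoff, and B. Sengupta, "Robust weighted LAD regression," *Comput. Statist. Data Anal.*, vol. 50, 2006.

[6] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, no. 2, pp. 363–369, 1990.

[7] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. STOC*, 2015, arXiv:1412.0588.

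[8] F. Dai and E. Kosov, "Empirical approximation of $L_p$ norms for $p\in(0,2)$," preprint, arXiv:2611.05930, 2026.

[9] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," preprint, arXiv:2606.28147, 2026.

[10] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[11] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Programming*, vol. 82, 1998.

[12] M. Berta, D. Sutter, and M. Walter, "Quantum Brascamp–Lieb dualities," *Comm. Math. Phys.*, vol. 401, 2023, arXiv:1909.02383.

[13] G. De Palma and D. Trevisan, "The generalized strong subadditivity of the von Neumann entropy for bosonic quantum Gaussian systems," arXiv:2105.05627, 2021.

[14] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, pp. 335–361, 1998.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, pp. 612–625, 2002.

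[16] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.
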